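# MAXIMUM LIKELIHOOD ESTIMATION UNDER RANDOM SPATIAL SAMPLING: EXACT LIMIT LAWS AND A SHARP THRESHOLD FOR INCOMPLETE LATTICES

Claude

*Autonomous unpublished manuscript*

A Gaussian random field on $[0,1]^d$, $d\ge2$, with a multiplicative Ornstein–Uhlenbeck covariance function is observed at $N$ sites drawn at random, either from a lattice of $n^d$ points or from the whole cube. We find the limit law of the maximum likelihood estimators, with explicit rate and covariance matrix, for every relative size of $N$ and $n$. The law that Ying (1993) obtained for the correlation parameters on the complete lattice persists if and only if $N/(n\log n)^{d-1}\to\infty$. For independent uniform sites the rate is $(N/\log N)^{1/2}$ in every dimension, compared with $N^{(d-1)/(2d)}$ for a complete lattice of $N$ sites. In all cases the estimators are strongly consistent and asymptotically efficient.

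*Key words and phrases.* Gaussian random fields, fixed-domain asymptotics, incomplete lattices, random designs, Fisher information, computer experiments.

## 1. Introduction.

Since Sacks, Schiller and Welch (1989) and Sacks, Welch, Mitchell and Wynn (1989), it has been common to treat the output of a computer code as one path of a Gaussian field $X$ on $[0,1]^d$ and to fit the covariance function by maximum likelihood. Each observation costs a run of the code, so one wants to know how the accuracy of the fit depends on the number and position of the runs. We answer this question for randomly placed runs and the covariance function
$$\sigma^2\exp\Big\{-\sum_{i=1}^d\theta_i|s_i-t_i|\Big\}.\tag{1.1}$$

For $d=1$ only $\sigma^2\theta_1$ can be estimated consistently [Ying (1991)]. For $d\ge2$, Ying (1993) proved consistency and asymptotic normality of all the maximum likelihood estimators when a complete lattice is observed. With $n$ equally spaced points on each axis, his theorem gives
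$$n^{(d-1)/2}(\hat\theta-\theta)\to_{\mathscr D}\mathcal N\big(0,\operatorname{diag}\{2\theta_i^2/(1+\theta_i)\}\big).\tag{1.2}$$
Efficiency was established by van der Vaart (1996). Ying's proof rests on a Kronecker factorization of the covariance matrix, which is lost when sites are removed. In his Remarks 5 and 6 he noted that all his lattices give the same limit, and he raised the question of other designs.

Loh and Lam (2000) and Loh (2005) studied smoother product covariances on lattices. For (1.1), Liu et al. (2026) give closed-form estimators, and Cheong (2016) considers estimation with missing observations. Castruccio (2026) develops an efficiency theory that covers irregular designs, and Simas and Wallin (2026) prove local asymptotic normality on grids. Both require the spectral density to decay like the same power in all directions, which excludes (1.1). Qaqish, Banerjee and Li (2026) treat the Gaussian kernel with measurement error, including random sites. As far as we know, the literature contains neither the exact rate nor the limiting variance for (1.1) under random sampling.

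We determine both, and they depend strongly on the design. The limit (1.2) survives when only $N$ random sites of the lattice are kept, provided $N\gg(n\log n)^{d-1}$, and it fails otherwise. In the plane, slightly more than $n\log n$ of the $n^2$ observations therefore estimate $\theta$ as well as all of them. At the threshold the variance is inflated by an explicit factor. Below it a different limit law appears, whose rate for independent uniform sites is $(N/\log N)^{1/2}$.

The main work is to evaluate the Fisher information, which is a quadratic functional of a random projection. We replace the projection by a deterministic diagonal matrix. Such approximations go back to Marchenko and Pastur (1967). They were proposed for Gaussian process regression by Sollich (1999), and proved for kernel regression under concentration hypotheses on the features by Misiakiewicz and Saeed (2024). Here the concentration has to be proved, for noise-free data. The approximation must also be accurate on a set of only $o(N)$ coordinates, since these carry the information about $\theta$.

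Section 2 describes the sampling scheme and defines the limiting constants. Section 3 states the results, and Section 4 proves them. Section 5 treats unequally spaced lattices.

## 2. Notation and assumptions.

Let $d\ge2$, and let $X$ be a zero-mean Gaussian field with covariance (1.1). We write this covariance as $\tau K_\theta(s,t)$, where
$$\tau=\sigma^2\prod_{i=1}^d2\theta_i,\qquad K_\theta(s,t)=\prod_{i=1}^d\kappa_{\theta_i}(s_i,t_i),\qquad\kappa_\vartheta(s,t)=\frac{e^{-\vartheta|s-t|}}{2\vartheta}.$$
The true values are $\theta^{(0)},\sigma_0^2,\tau_0$. As in Ying (1993), $(\hat\theta,\hat\sigma^2)$ maximizes the likelihood over $\Theta\times(0,\infty)$, where $\Theta\subset(0,\infty)^d$ is compact and has $\theta^{(0)}$ in its interior. The corresponding value of $\tau$ is $\hat\tau$.

Put $G_n=\{0,1/n,\dots,(n-1)/n\}$ and $G_\infty=[0,1)$. Let $n=n(N)$ satisfy $N\le n^d\le\infty$. The sites $x_1,x_2,\dots$ are drawn uniformly without replacement from $G_n^d$; for $n=\infty$ they are independent and uniform. We observe the first $N$ sites and $X(x_1),\dots,X(x_N)$. The designs are independent of $X$, and those for different $N$ may be related in any way. We assume that, as $N\to\infty$,
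$$\gamma_N=\frac{N}{(n\log n)^{d-1}}\to\gamma\in[0,\infty],\tag{2.1}$$
with $\gamma_N=0$ if $n=\infty$. This can always be arranged by passing to a subsequence.

For $\vartheta>0$ and $j\ge1$, let $\omega_j$ solve $\omega+2\arctan(\omega/\vartheta)=j\pi$. Put
$$a_j=(\vartheta^2+\omega_j^2)^{1/2},\qquad b_j=\frac{\sqrt2\,\omega_j}{(a_j^2+2\vartheta)^{1/2}},\qquad h_{jl}=\frac{2\vartheta^2\delta_{jl}+\vartheta\{1+(-1)^{j+l}\}b_jb_l}{a_ja_l},$$
and define
$$\psi_\vartheta(u)=\sum_{j,l\ge1}\frac{h_{jl}^2}{(1+a_j^2u^2)(1+a_l^2u^2)},\qquad\Psi(\vartheta)=\int_0^\infty\psi_\vartheta(u)\,du=\frac\pi2\sum_{j,l\ge1}\frac{h_{jl}^2}{a_j+a_l}.\tag{2.2}$$
The function $\psi_\vartheta$ is strictly decreasing on $[0,\infty)$, and Lemma 1 will show that $\psi_\vartheta(0)=1+\vartheta$.

Let $V_p$ be the $p$-fold convolution of the indicator function of $[0,\log n)$, and put $s_N=\log\{N/(\log N)^{d-1}\}$. Let $Y$ be a product of $d-1$ independent copies of $2\sin(\pi U/2)$, with $U$ uniform on $(0,1)$. The normalization $M$ and the limiting information $g$ are defined by the following table, in which $\rho=2\pi^{d-1}(d-1)!\,\gamma$.

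| Regime | $M$ | $g(\vartheta)$ |
|---|---|---|
| $\gamma=\infty$ | $n^{d-1}$ | $(1+\vartheta)/2$ |
| $0<\gamma<\infty$ | $n^{d-1}$ | $\frac12E\psi_\vartheta(Y/\rho)$ |
| $\gamma=0$ | $NV_{d-1}(s_N)/V_d(s_N)$ | $\Psi(\vartheta)$ |

We write $g_i=g(\theta_i^{(0)})$.

## 3. Consistency and asymptotic normality.

The first theorem gives consistency, and the second, which is the main result, gives the limit law in all three regimes.

**THEOREM 1.** *Under the assumptions of Section 2, $(\hat\theta,\hat\sigma^2)\to(\theta^{(0)},\sigma_0^2)$ a.s.*

**THEOREM 2.** *Under the same assumptions,*
$$\Big(\sqrt N\Big(\frac{\hat\tau}{\tau_0}-1\Big),\ \sqrt M\Big(\frac{\hat\theta_i}{\theta_i^{(0)}}-1\Big)_{1\le i\le d}\Big)\to_{\mathscr D}\mathcal N\Big(0,\operatorname{diag}\Big\{2,\frac1{g_1},\dots,\frac1{g_d}\Big\}\Big)\tag{3.1}$$
*and*
$$\sqrt M\Big(\frac{\hat\sigma^2}{\sigma_0^2}-1\Big)=-\sum_{i=1}^d\sqrt M\Big(\frac{\hat\theta_i}{\theta_i^{(0)}}-1\Big)+o_p(1).\tag{3.2}$$
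*The model is locally asymptotically normal in $(\log\tau,\log\theta_1,\dots,\log\theta_d)$ at these rates, with information matrix $\operatorname{diag}\{1/2,g_1,\dots,g_d\}$. These statements also hold conditionally on almost every sequence of designs.*

**COROLLARY.** *Without assuming (2.1), the following hold as $N\to\infty$.*

(i) *For finite $n$, the complete-lattice limit (1.2) holds if and only if $N/(n\log n)^{d-1}\to\infty$.*

(ii) *For independent uniform sites, and more generally whenever $n\ge N$,*
$$\sqrt{\frac N{\log N}}\,(\hat\theta-\theta^{(0)})\to_{\mathscr D}\mathcal N\Big(0,\operatorname{diag}\Big\{\frac{(\theta_i^{(0)})^2}{(d-1)\Psi(\theta_i^{(0)})}\Big\}\Big).$$

REMARK 1. By local asymptotic normality and the convolution theorem [van der Vaart (1998), Chapter 8], no regular estimator has a more concentrated limit than (3.1). The threshold in (i) is thus a limitation of the data, and not only of maximum likelihood. Part (i) concerns $\theta$, and through (3.2) also $\sigma^2$. The combination $\tau$ is estimated at rate $\sqrt N$, so it does lose accuracy when sites are discarded.

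REMARK 2. The logarithms have a simple origin. Index the eigenfunctions of the covariance by $k=(k_1,\dots,k_d)$. Roughly, a sparse random design recovers the coefficients with $k_1\cdots k_d\le R$, where $R\asymp N/(\log N)^{d-1}$. Information about $\theta_1$ comes from coefficients with bounded $k_1$. On a lattice these are all recovered once $R\gg n^{d-1}$. In the cube, the number recovered is of order $R(\log R)^{d-2}\asymp N/\log N$.

REMARK 3. The quantity $\psi_\vartheta(u)/2$ is the Fisher information for $\log\vartheta$ in one path with covariance $\kappa_\vartheta$ observed in white noise of intensity $u^2$. Random sampling thus acts like measurement error, although the observations are exact.

REMARK 4. For $\gamma<\infty$ our error terms are only logarithmically small, so the limiting constants may be approached slowly. We do not treat Latin hypercube designs or a noncompact $\Theta$.

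## 4. Proofs of Theorems 1 and 2.

Lemmas 1–8 evaluate the Fisher information, and the theorems are then deduced from Lemma 8. Throughout, $c$ and $C$ are positive constants independent of $N$, and $N$ is large. Integrals over $G_n$ or $G_n^d$ are taken with respect to the uniform probability measure. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. Inequalities between matrices or kernels refer to the positive semidefinite order. We often use the fact that a larger kernel has larger conditional variances.

**LEMMA 1.** *The operator with kernel $\kappa_\vartheta$ on $L^2(G_n)$ has an orthonormal eigenbasis $(e_j)$, with eigenvalues $a_{j,n}^{-2}$, such that the following hold.*

(i) *$|e_j|\le\sqrt2$, $a_{j,n}\asymp j$ and $a_{j,n}=2n\sin(\pi j/2n)+O(1)$. For $n=\infty$ the last expression is read as $\pi j+O(1)$.*

(ii) *$-\vartheta\,\partial_\vartheta\kappa_\vartheta(s,t)=\sum_{j,l}h_{jl,n}\,e_j(s)e_l(t)/(a_{j,n}a_{l,n})$, where $H=(h_{jl,n})\ge0$ and $|h_{jl,n}|\le C/(jl)$. As $n\to\infty$, $a_{j,n}\to a_{j,\infty}=a_j$ and $h_{jl,n}\to h_{jl,\infty}=h_{jl}$.*

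(iii) *$\operatorname{tr}H\le1+\vartheta$, and $\operatorname{tr}H^2\to1+\vartheta=\psi_\vartheta(0)$ as $n\to\infty$.*

PROOF. Consider first any $n<\infty$ points of $[0,1]$, with gaps $\Delta_l$. By the Markov property, the inverse covariance matrix has quadratic form
$$\mathcal E(u)=\vartheta(u_1^2+u_n^2)+\vartheta\sum_l\Big\{\frac{(u_{l+1}-u_l)^2}{\sinh\vartheta\Delta_l}+(u_l^2+u_{l+1}^2)\tanh\frac{\vartheta\Delta_l}2\Big\}.\tag{4.1}$$
With respect to $\log\vartheta$, $\operatorname{tr}H$ is minus the derivative of the log-determinant of the covariance matrix, and $\operatorname{tr}H^2$ is twice the Fisher information. Putting $\zeta_l=2\vartheta\Delta_l/(e^{2\vartheta\Delta_l}-1)$, the Markov factorization therefore gives
$$\operatorname{tr}H=1+\sum_l(1-\zeta_l),\qquad\operatorname{tr}H^2=1+\sum_l\{(1-\zeta_l)^2+\vartheta\Delta_l\zeta_l\},\tag{4.2}$$
where $0\le1-\zeta_l\le\vartheta\Delta_l$. Also $H\ge0$, because the spectral density $\{2\pi(\vartheta^2+\omega^2)\}^{-1}$ decreases in $\vartheta$.

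On $G_n$, (4.1) equals $\alpha n\sum(u_{l+1}-u_l)^2+\beta n^{-1}\sum u_l^2+\chi(u_1^2+u_n^2)$, with
$$\alpha=\frac{\vartheta/n}{\sinh(\vartheta/n)},\qquad\beta=2\vartheta n\tanh\frac\vartheta{2n},\qquad\chi=\vartheta\Big(1-\tanh\frac\vartheta{2n}\Big).$$
Its eigenvectors are classical [Kac, Murdock and Szegő (1953)] and can be checked by substitution. The $j$th is $u_l=\sin\{\omega(l-\frac12)/n+\nu\}$, where
$$\omega+2\nu=j\pi,\qquad\tan\nu=\frac{\tan(\omega/2n)}{\tanh(\vartheta/2n)},\qquad0<\nu<\frac\pi2.$$
It satisfies $u_n=(-1)^{j-1}u_1$ and
$$a_{j,n}^2=\beta+4\alpha n^2\sin^2\frac\omega{2n},\qquad\frac1n\sum_lu_l^2=\frac12+\frac{\sin2\nu}{2n\sin(\omega/n)}\ge\frac12.$$
This proves (i), and shows that $a_{j,n}\to a_j$ and $e_j(0)\to b_j$.

Differentiating the inverse matrix gives $h_{jl,n}=(\vartheta\partial_\vartheta\mathcal E)(e_j,e_l)/(a_{j,n}a_{l,n})$, where
$$\vartheta\partial_\vartheta\mathcal E(u)=O(n^{-2})\,\mathcal E(u)+\{2\vartheta^2+o(1)\}\,n^{-1}\sum u_l^2+\{\vartheta+o(1)\}(u_1^2+u_n^2).$$
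The three coefficients do not depend on $u$, so (ii) follows for finite $n$.

For $n=\infty$, $\kappa_\vartheta$ is the Green function of $-u''+\vartheta^2u$ with $u'(0)=\vartheta u(0)$ and $u'(1)=-\vartheta u(1)$. Its eigenfunctions are the limits of those above, and the expansion in (ii) passes to the limit by dominated convergence. Finally, (iii) follows from (4.2) and (ii). □

For a tuple $k$ of indices belonging to $p$ specified coordinates, put $a(k)=\prod_ia_{k_i,n}$, with $\vartheta=\theta_i^{(0)}$ in the $i$th factor. Let $\mathcal C_p(r)$ count the tuples with $a(k)\le r$. Put
$$\ell_p(s)=\max\{1,\min(s,\ p\log n-s)\}.$$

**LEMMA 2.** *For all $r>0$,*
$$\mathcal C_p(r)+\sum_k\log\{1+r^2/a(k)^2\}\le Cr\,\ell_p(\log r)^{p-1}.\tag{4.3}$$
*If $\ell_p(s)\to\infty$ and $\log r=s+o(\ell_p(s))$, then $V_p(s)\asymp\ell_p(s)^{p-1}$ and $\mathcal C_p(r)\sim\pi^{-p}rV_p(s)$.*

PROOF. Split the index set into boxes $2^{u_i}\le k_i<2^{u_i+1}$. At most $C\ell_p(u\log2)^{p-1}$ nonempty boxes have $\sum u_i=u$, and each contains at most $2^u$ tuples. Summing over $2^u\le Cr$, and using $\ell_p(s')\le\ell_p(s)(1+|s-s'|)$, bounds $\mathcal C_p(r)$. The sum in (4.3) equals $\int_0^\infty2\mathcal C_p(ur)\{u(1+u^2)\}^{-1}du$, so it obeys the same bound.

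For $p=1$ the second assertion follows from Lemma 1(i). Let $p\ge2$. The density of a sum of $p$ standard uniform variables is of order $\min(y,p-y)^{p-1}$ on $(0,p)$, which gives the order of $V_p$. Also
$$V_p'(s)=V_{p-1}(s)-V_{p-1}(s-\log n)=O(\ell_p(s)^{p-2}).$$
Hence the set $\{y\in[1,n)^p:\prod\pi y_i\le r\}$ has volume
$$\int_0^{\log(r/\pi^p)}e^uV_p(u)\,du\sim\pi^{-p}rV_p(s).$$
Fix $J$. The tuples with a given index at most $J$, or at least $n/J$, number at most
$$J\mathcal C_{p-1}(Cr)+n\,\mathcal C_{p-1}(CJr/n)\le C_Jr\ell_p(s)^{p-2},$$
the second term being absent for $n=\infty$. The corresponding volumes satisfy the same bound. For all other indices $j$, $a_{j,n}/(\pi y)=1+O(1/J)$ when $j\le y\le j+1$. Compare the count with the volume and let $J\to\infty$. □

The next lemma adapts the inequalities of Efron and Stein (1981) and Azuma (1967) to sampling without replacement.

**LEMMA 3.** *Let $Z$ be a bounded function of finite sets of sites, and put $Z_m=Z(\{x_1,\dots,x_m\})$. For $m<n^d$,*
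$$\operatorname{Var}Z_m\le2mE(Z_{m+1}-Z_m)^2.$$
*If replacing one site changes $Z_m$ by at most $b$, then $\Pr(|Z_m-EZ_m|>y)\le2\exp\{-y^2/(2mb^2)\}$.*

PROOF. Condition on $x_1,\dots,x_{j-1}$, and let $F(x)$ be the mean of $Z_m$ given also $x_j=x$. Let $Z_m'$ be obtained by replacing $x_j$ with $x_{m+1}$. Interchanging two distinct sites $x,x'$ shows that $F(x)-F(x')$ is a number in $[0,1]$ times $E(Z_m-Z_m'\mid x_j=x,\,x_{m+1}=x')$. Thus the $j$th martingale difference of $Z_m$ is bounded by $b$, and its variance is at most $\frac12E(Z_m-Z_m')^2\le2E(Z_{m+1}-Z_m)^2$. Sum over $j$ for the first claim, and apply Azuma's inequality for the second. □

Write $K=K_{\theta^{(0)}}$. For $d$-tuples $k$, put
$$\lambda_k=a(k)^{-2},\qquad\phi_k(x)=\lambda_k^{1/2}\,(e_{k_1}\otimes\cdots\otimes e_{k_d})(x),\qquad\phi(x)=(\phi_k(x))_k.$$
Then $K(x,y)=\langle\phi(x),\phi(y)\rangle$, $\phi_k^2\le2^d\lambda_k$ and $\int\phi\phi^T=\Lambda=\operatorname{diag}(\lambda_k)$. Let $P_m$ be the orthogonal projection onto the span of $\phi(x_1),\dots,\phi(x_m)$, and let $P_m^\perp=I-P_m$. Let $\Sigma_m$ be the matrix of $K$ at these sites. Put $v_m=|P_{m-1}^\perp\phi(x_m)|^2$, which is the conditional variance under $K$ of the $m$th observation given the earlier ones.

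The averaging step in the next proof is modeled on the analysis of randomly pivoted Cholesky factorization by Chen, Epperly, Tropp and Webber (2025). The resulting recursion resembles one of the approximations of Sollich (1999).

**LEMMA 4.** *If $\sum_k\log(1+t\lambda_k)\le2^{-d-1}m$, then $EP_m^\perp\le(I+t\Lambda)^{-1}$.*

PROOF. Put $D_m=EP_m^\perp$ and $b(t)=\sum_k\lambda_k/(1+t\lambda_k)$. Define $t_0=0$ and $t_{m+1}=t_m+\varepsilon_m$, where $\varepsilon_m=1/\{2^db(t_m)\}$. We show by induction that $D_m\le(I+t_m\Lambda)^{-1}$.

For any vector $\xi$, $\langle\xi,(P_m^\perp-P_{m+1}^\perp)\xi\rangle$ is the value at $x=x_{m+1}$ of
$$\langle\xi,P_m^\perp\phi(x)\rangle^2/|P_m^\perp\phi(x)|^2.$$
Set this ratio to zero at sites already drawn. Its conditional mean is then at least its integral over $G_n^d$. The Cauchy–Schwarz inequality at each fixed $x$ and the induction hypothesis give
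$$\langle\xi,(D_m-D_{m+1})\xi\rangle\ge\int\frac{\langle\xi,D_m\phi\rangle^2}{\langle\phi,D_m\phi\rangle}\ge\varepsilon_m\langle\xi,D_m\Lambda D_m\xi\rangle.$$
Therefore
$$D_{m+1}\le D_m^{1/2}(I+\varepsilon_mD_m^{1/2}\Lambda D_m^{1/2})^{-1}D_m^{1/2}.$$
The right side equals $(D_m^{-1}+\varepsilon_m\Lambda)^{-1}$ for invertible $D_m$, so by continuity it is increasing in $D_m$. This completes the induction.

Since $(1/b)'\le1$, we have $b(t_{m+1})\ge b(t_m)/2$. Hence $\sum_k\log(1+t_m\lambda_k)=\int_0^{t_m}b\ge2^{-d-1}m$, and so $t\le t_m$. □

In Lemmas 5–7 we assume $\gamma<\infty$, which implies $n^d\ge N^{1+c}$. Put
$$L=\log N,\qquad R=\frac{2\pi^{d-1}N}{V_d(s_N)}\asymp\frac N{L^{d-1}},\qquad w=\frac N{R^2},\qquad q_k=\frac{R^2\lambda_k}{1+R^2\lambda_k}.$$
Lemma 2 and integration by parts give, uniformly for $\log(r/R)=O(\log L)$,
$$\sum_k\frac{r^2\lambda_k}{1+r^2\lambda_k}\sim\frac\pi2\,\mathcal C_d(r)\sim\frac{Nr}R,\qquad\sum_{a(k)>r}\lambda_k\asymp\frac{wR}r.\tag{4.4}$$
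Let $\phi^r$ be $\phi$ with the coordinates having $a(k)\le r$ set to zero. By (4.3), Lemma 4 applies with $t=cR^2$ when $m\ge N/3$. For such $m$ and $r\le R$ it yields
$$E\int|P_m^\perp\phi|^2\le Cw,\qquad E\int|P_m^\perp(\phi-\phi^r)|^2\le Cwr/R.\tag{4.5}$$
For $m\le3N$, the conditional law of $x_m$ given the earlier sites has density at most 2. Bounds on nonnegative integrals over $x$ therefore apply at $x=x_m$, up to this factor.

To exploit translation invariance, we introduce the periodic kernel $\kappa_\vartheta^\circ(s,t)=\sum_{l\in\mathbb Z}\kappa_\vartheta(s+l,t)$. Summing the series shows that, on $[0,1)^2$,
$$\kappa_\vartheta^+(s,t):=\kappa_\vartheta(s,t)+\frac{\cosh\vartheta s\,\cosh\vartheta t}{\vartheta(e^\vartheta-1)}=\kappa_\vartheta^\circ(s,t)+\frac{\sinh\vartheta s\,\sinh\vartheta t}{\vartheta(e^\vartheta-1)}.\tag{4.6}$$
The reproducing kernel Hilbert space of $\kappa_\vartheta$ is $H^1[0,1]$, which contains $\cosh\vartheta s$. Thus $\kappa_\vartheta^+\le C\kappa_\vartheta$, and the product kernels at $\theta^{(0)}$ satisfy
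$$K\le K^+\le CK,\qquad K^\circ\le K^+.\tag{4.7}$$
Superscripts $\circ$ and $+$ mark objects built from these kernels.

Regard $G_n^d$ as a group under addition modulo 1. The eigenvalue of $K^\circ$ at frequency $k$, $|k_i|\le n/2$, is
$$\prod_i\ \sum_{l\equiv k_i\ (\mathrm{mod}\ n)}\{(\theta_i^{(0)})^2+4\pi^2l^2\}^{-1}\asymp\prod_i(1+|k_i|)^{-2},$$
with only $l=k_i$ present when $n=\infty$. After reindexing, these eigenvalues are comparable with the $\lambda_k$, and the real eigenfunctions are bounded by $\sqrt2$. Hence Lemma 4, (4.5) and the second relation in (4.4) also hold for $K^\circ$.

**LEMMA 5.** *Let $w_m=Ev_m^\circ$. There is $c_0>0$ such that, uniformly for $N/2\le m\le3N$,*
$$w_m\asymp w,\qquad E|v_m^\circ-w_m|=o(w),\qquad E\big[(w/v_m^\circ)\,1\{v_m^\circ<c_0w\}\big]\to0.$$

PROOF. In this proof $\phi$ and $P_m$ refer to $K^\circ$.

*Step 1: a variance bound.* Let $\log(r/R)=O(\log L)$ and put $K_r(x-y)=\langle\phi^r(x),\phi^r(y)\rangle$, so that $K_r(0)\asymp wR/r$. We use Rankin's trick with $p=3/4+1/L$. The Fourier coefficients of $K_r$ are nonnegative and at most $Cr^{p-2}\prod_i(1+|k_i|)^{-p}$. On $\mathbb Z$ or $\mathbb Z/n\mathbb Z$, the convolution of $(1+|j|)^{-p}$ with itself is at most $C(1+|j|)^{1-2p}$, and the squares of this sequence sum to $O(L)$. Parseval's identity for $K_r^2$ gives
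$$\int K_r^4\le Cr^{4p-8}L^d\le Cr^{-5}L^d.$$

Let $f=\langle\xi,\phi^r\rangle$ with $|\xi|\le1$. Then $\int f^2\le r^{-2}$. For any function $u$, Young's inequality gives
$$\Big(\int fu\Big)^2\le\iint u(x)K_r(x-y)u(y)\le\Big(\int K_r^4\Big)^{1/4}\Big(\int|u|^{8/7}\Big)^{7/4}.$$
By duality, $\int f^8\le\int K_r^4$. Hölder's inequality now yields
$$\int f^4\le\Big(\int f^2\Big)^{2/3}\Big(\int f^8\Big)^{1/3}\le Cr^{-3}L^{d/3}.$$

Let $\Pi_m$ be either $P_m$ or the projection onto the span of $\phi^r(x_1),\dots,\phi^r(x_m)$, and put $Z_m(x)=|\Pi_m^\perp\phi^r(x)|^2$. By translation invariance, the law of the sequence $(Z_m(x))_m$ does not depend on $x$. Moreover $Z_m-Z_{m+1}=f^2$ for a random $f$ of the form above. Apply Lemma 3 and average over $x$. Since $d\ge2$, we obtain for $m\le3N$
$$\frac{\operatorname{Var}Z_m(x)}{K_r(0)^2}\le\frac{CNr^{-3}L^{d/3}}{K_r(0)^2}\le C\frac RrL^{1-2d/3}\le C\frac RrL^{-1/3}.\tag{4.8}$$

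*Step 2: concentration.* Take $\Pi_m=P_m$ and $r=\varepsilon R$. By (4.5) and the Cauchy–Schwarz inequality, $w_m\le Cw$ and $E|v_m^\circ-Z_{m-1}(x_m)|\le C\varepsilon^{1/2}w$. By (4.8), $Z_{m-1}(x_m)$ differs from a constant by $o(w)$ in mean. Letting $\varepsilon\to0$ proves the second assertion.

*Step 3: the lower tail.* Take the other choice of $\Pi_m$. Then $Z_{m-1}(x_m)$ is the conditional variance under $K_r$, so it is at most $v_m^\circ$. Since $\Pi_m$ has rank at most $3N$,
$$K_r(0)-EZ_m(x)=E\int|\Pi_m\phi^r|^2\le3Nr^{-2}\le K_r(0)/4$$
once $r/R$ exceeds a sufficiently large constant. By Chebyshev's inequality and (4.8), $\Pr\{v_m^\circ<K_r(0)/2\}\le C(R/r)L^{-1/3}$. Hence, for some $c_0>0$,
$$\Pr(v_m^\circ<yw)\le CyL^{-1/3},\qquad L^{-4d}\le y\le c_0.\tag{4.9}$$
In particular $w_m\ge cw$.

For smaller $y$ a crude bound suffices. Let $0<z\le1$ with $z\ge n^{-d}$, and put $h=\max(z,1/n)$ and $h'=(z/h)^{1/(d-1)}$. For each $i$, consider the open box on the torus centered at $x_m$, with half-width $h$ in direction $i$ and $h'$ in the others. The squared Hilbert norm for $\kappa_\vartheta^\circ$ is $\int_0^1(u'^2+\vartheta^2u^2)$. Thus the product of tent functions on this box, equal to 1 at $x_m$, has squared norm at most $C/z$. If the box contains no earlier site, it follows that $v_m^\circ\ge cz$.

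Each box has measure at most $Cz$. The intersection of the $d$ boxes, with $x_m$ removed, has measure at most $Cz^d$; it contains no site when $h=1/n$. If every box contains an earlier site, then either two earlier sites lie in the union or one lies in the intersection. Therefore
$$\Pr(v_m^\circ<cz)\le C(Nz)^2+CNz^d\le C(Nz)^2.$$
For finite $n$, the choice $z=n^{-d}$ shows that $v_m^\circ\ge cn^{-d}$ always, so the bound also holds for smaller $z$. Consequently $\Pr(v_m^\circ<yw)\le Cy^2L^{4d-4}$ for $y\le L^{-4d}$. Together with (4.9), this shows that the last expectation in the lemma is
$$\frac{\Pr(v_m^\circ<c_0w)}{c_0}+\int_0^{c_0}\Pr(v_m^\circ<yw)\frac{dy}{y^2}\le CL^{-1/3}\log L+CL^{-4}.\qquad□$$

For a function $f$, let $\mathbf f=(f(x_1),\dots,f(x_m))^T$ and $p_m=E\,\mathbf f^T\Sigma_m^{-1}\mathbf f$. Let $y_m$ be $f(x_m)$ minus its kriging prediction from the earlier sites. Block inversion shows that the last entry of $\Sigma_m^{-1}\mathbf f$ is $y_m/v_m$, and that the $m$th site adds $y_m^2/v_m$ to the quadratic form. By exchangeability,
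$$p_m-p_{m-1}=E\frac{y_m^2}{v_m},\qquad p_m=mE\frac{f(x_m)y_m}{v_m}.\tag{4.10}$$
These identities hold for any of our kernels whenever the terms are integrable. For $f=\phi_k$ we have $p_m=E(P_m)_{kk}$ and $y_m=(P_{m-1}^\perp\phi(x_m))_k$.

**LEMMA 6.** *For both $K$ and $K^\circ$, and for $m\le2N$, we have $p_m\le CR^2\int f^2$. In particular $E(P_m)_{kk}\le Cq_k$.*

PROOF. By (4.7) it suffices to treat $K^\circ$. By Fatou's lemma we may take $f$ to be a nonzero trigonometric polynomial, so that $0<p_m<\infty$. Translation invariance makes $v_m^\circ$ independent of $x_m$. For $2N<m\le3N$, (4.10), the Cauchy–Schwarz inequality and Lemma 5 give
$$p_m^2\le m^2E(1/v_m^\circ)\,(p_m-p_{m-1})\int f^2\le CNR^2(p_m-p_{m-1})\int f^2.$$
Hence $1/p_{m-1}-1/p_m\ge c/(NR^2\int f^2)$. Summing over these $m$ bounds $p_{2N}$, and $p_m$ is increasing in $m$. The last claim follows because also $(P_m)_{kk}\le1$. □

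We can now replace the random projection by a diagonal matrix.

**LEMMA 7.** *For every nonrandom set $S$ of $o(N)$ indices,*
$$\sum_{k,l\in S}E\{(P_N)_{kl}-q_k\delta_{kl}\}^2=o(|S|).$$

PROOF. Let $\tilde K=K+\sum_{k\in S}\phi_k\otimes\phi_k$. This kernel is obtained by doubling $\lambda_k$ for $k\in S$. Write $\operatorname{Av}$ for the average over $N/2\le m\le2N$.

*Step 1: transfer from the periodic kernel.* By (4.6), (4.7) and telescoping, each of $K^+-K$ and $K^+-K^\circ$ is bounded by a sum $\sum_{i,k'}f_{i,k'}\otimes f_{i,k'}$. Here $k'$ runs over the $(d-1)$-tuples for the coordinates other than $i$. The function $f_{i,k'}$ is $C/a(k')$ times a hyperbolic function of coordinate $i$ times the eigenfunctions indexed by $k'$, so $\int f_{i,k'}^2\le Ca(k')^{-2}$.

Adding rank-one terms one at a time gives
$$\log\det\Big(\Sigma+\sum\mathbf f\mathbf f^T\Big)-\log\det\Sigma\le\sum\log(1+\mathbf f^T\Sigma^{-1}\mathbf f).$$
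For $\Sigma=\Sigma_{2N}$ or $\Sigma_{2N}^\circ$, Jensen's inequality, Lemma 6 and (4.3) therefore yield
$$E\log\frac{\det\Sigma_{2N}^+}{\det\Sigma}\le\sum_{i,k'}\log\Big\{1+\frac{CR^2}{a(k')^2}\Big\}\le CRL^{d-2}=o(N).$$
Likewise $\log(\det\tilde\Sigma_{2N}/\det\Sigma_{2N})\le|S|\log2=o(N)$. Each determinant is the product of the successive conditional variances, and these increase with the kernel. It follows that
$$\operatorname{Av}E|\log(v_m/v_m^\circ)|\to0,\qquad\operatorname{Av}E|\log(\tilde v_m/v_m^\circ)|\to0.$$
By Lemma 5, $v_m/w_m\to1$ in probability when $m$ is chosen uniformly from our range.

The variables $w/v_m$ are uniformly integrable by Lemma 5, since $v_m\ge cv_m^\circ$. So are the variables $v_m/w$. Indeed, for $r=\varepsilon R$,
$$v_m\le2|P_{m-1}^\perp(\phi-\phi^r)(x_m)|^2+2|\phi^r(x_m)|^2,$$
where the first term has mean at most $C\varepsilon w$ by (4.5), and the second is at most $Cw/\varepsilon$ by (4.4). Therefore
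$$\operatorname{Av}\epsilon_m\to0,\qquad\text{where }\ \epsilon_m=E\Big(\frac{v_m}{w_m}+\frac{w_m}{v_m}-2\Big).\tag{4.11}$$
Since $v_m\le\tilde v_m\le2v_m$, the same holds for $\tilde K$.

*Step 2: the diagonal entries.* Apply (4.10) with $f=\phi_k$, and put
$$t_m=\frac m{w_m\{1-(m-1)n^{-d}\}}\asymp R^2.$$
The function $(P_{m-1}^\perp\phi)_k$ vanishes at the earlier sites, and $\int\phi_k(P_{m-1}^\perp\phi)_k=\lambda_k(P_{m-1}^\perp)_{kk}$. Hence $(m/w_m)Ef(x_m)y_m=t_m\lambda_k(1-p_{m-1})$. Using the Cauchy–Schwarz inequality and $f^2\le2^d\lambda_k$, we get
$$\begin{aligned}|p_m-t_m\lambda_k(1-p_{m-1})|&=m\,\big|Ef(x_m)y_m(v_m^{-1}-w_m^{-1})\big|\\&\le C\{t_m\lambda_k\,N(p_m-p_{m-1})\,\epsilon_m\}^{1/2}.\end{aligned}$$
Division by $1+t_m\lambda_k$ gives
$$\Big|p_m-\frac{t_m\lambda_k}{1+t_m\lambda_k}\Big|\le p_m-p_{m-1}+C\{N(p_m-p_{m-1})\epsilon_m\}^{1/2}.$$
The increments of $p_m$ sum to at most 1, so (4.11) implies
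$$\sup_k\operatorname{Av}\Big|E(P_m)_{kk}-\frac{t_m\lambda_k}{1+t_m\lambda_k}\Big|\to0.\tag{4.12}$$
The same argument applies to $\tilde K$, with its own eigenvalues and the same $t_m$.

To identify $t_m$, sum over $k$ and use $\operatorname{tr}P_m=m$. For fixed $J$, the $O(N)$ indices with $a(k)\le JR$ contribute an error $o(N)$ by (4.12). The others contribute at most $CN/J$ by Lemma 6 and (4.4). The first relation in (4.4) now gives
$$\operatorname{Av}|t_m^{1/2}/R-m/N|\to0.$$
By monotonicity, $E(P_N)_{kk}$ lies between the averages of $E(P_m)_{kk}$ over $[(1-\varepsilon)N,N]$ and over $[N,(1+\varepsilon)N]$. Let $N\to\infty$ and then $\varepsilon\to0$. With $F(x)=2x/(1+x)$, we conclude that uniformly for $k\in S$,
$$E(P_N)_{kk}=q_k+o(1),\qquad E(\tilde P_N)_{kk}=F(q_k)+o(1).\tag{4.13}$$

*Step 3: the whole block.* Let $Z$ be the $S\times S$ block of $P_N$, so $0\le Z\le I$. By the Woodbury formula, the corresponding block of $\tilde P_N$ is $F(Z)$. Since $F''\le-1/2$ on $[0,1]$,
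$$\tfrac14(Z-q_kI)^2\le F(q_k)I+F'(q_k)(Z-q_kI)-F(Z).$$
By (4.13), the $(k,k)$ entry of the right side has mean $o(1)$, uniformly in $k\in S$. The $(k,k)$ entry of the left side is $\frac14\sum_{l\in S}(Z_{kl}-q_k\delta_{kl})^2$. Summing over $k$ finishes the proof. □

We return to general $\gamma$. Let $A_i$ act as the matrix $H$ of Lemma 1, with $\vartheta=\theta_i^{(0)}$, on the index $k_i$, and as the identity on the other indices. The $A_i$ are nonnegative, commute with one another, and are uniformly bounded. Write $P=P_N$.

**LEMMA 8.** *In every regime, $M\ge N^c$ and $M=o(N)$. Almost surely,*
$$\operatorname{tr}PA_i=O(M),\qquad\operatorname{tr}PA_iA_j=o(M)\ \ (i\ne j),\qquad\frac{\operatorname{tr}PA_iPA_j}M\to2g_i\delta_{ij}.\tag{4.14}$$

PROOF. Replacing one site changes $P_m$ by at most 2 in trace norm. The exponential bound of Lemma 3 therefore applies to all the traces below, with $b=C$.

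*The case $\gamma=\infty$.* The bounds on $M$ follow from $n^d\ge N$ and (2.1). By Lemma 1(iii), (4.14) holds with $I$ in place of $P$, and its first two relations then follow for $P$ by positivity. Also
$$\|A_i-PA_iP\|_2^2\le4\operatorname{tr}P^\perp A_i^2\le C\operatorname{tr}P_m^\perp A_i,\qquad m=\min\{N,\lfloor M(\log n)^d\rfloor\}.$$
For each fixed $J$, (4.3) shows that Lemma 4 applies with $t=(JM)^2$. Since $a(k)\le Ck_iM$,
$$E\operatorname{tr}P_m^\perp A_i\le\operatorname{tr}(I+t\Lambda)^{-1}A_i\le CM\sum_jj^{-2}\min(1,j^2/J^2)\le CM/J.\tag{4.15}$$
As $M^2/m\ge N^c$, Lemma 3 and the Borel–Cantelli lemma give $\operatorname{tr}P_m^\perp A_i=o(M)$ a.s. This proves the third relation.

*The case $\gamma<\infty$.* Let $k'$ denote $k$ with its $i$th entry deleted. Let $\mu_i$ be the measure that puts mass $1/M$ at $a(k')/R$ for each $(d-1)$-tuple $k'$.

If $\gamma>0$, then $s_N=(d-1)\log n+O(1)$ and $V_d(s_N)\sim(\log n)^{d-1}/(d-1)!$. Thus $R/M\to\rho$, and by Lemma 1(i), $\mu_i$ converges to the law of $Y/\rho$.

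If $\gamma=0$, then $(d-1)\log n-s_N=\log\{(nL)^{d-1}/N\}\to\infty$. Thus $\ell_{d-1}(s_N)\to\infty$, and Lemma 2 gives $\mu_i[0,u]\to2u$ for every $u>0$.

In both cases the limit measure $\mu$ has no atoms and satisfies $\int\psi_\vartheta\,d\mu=2g(\vartheta)$. In both cases also $M\asymp R\,\ell_{d-1}(s_N)^{d-2}$, so that $cN/L^{d-1}\le M\le CN/L$. By Lemma 3 and the Borel–Cantelli lemma, it is now enough to prove (4.14) for the expectations.

By (4.3), $\mu_i[0,u]\le C(u^{1/2}+u^{3/2})$. Hence, for $j,J\ge1$,
$$\sum_{k:\,k_i=j}q_k=M\int\frac{\mu_i(du)}{1+a_{j,n}^2u^2}\le\frac{CM}{j^{1/2}},\qquad\sum_{k:\,k_i=j,\ a(k')>JR}q_k\le\frac{CM}{j^2J^{1/2}}.\tag{4.16}$$
If two entries of $k$ are held fixed, the sum of $q_k$ over the remaining entries is $o(M)$. Indeed, this sum is at most 1 if $d=2$, at most $n^{d-2}$ if $\gamma>0$, and at most $CR\,\ell_{d-1}(s_N)^{d-3}$ by (4.3) otherwise.

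Put $W_i=\operatorname{diag}(k_i^{-3/4})$. By Lemma 1(ii), $A_i=W_i^{1/2}\bar A_iW_i^{1/2}$ with $\bar A_i$ uniformly bounded. Thus $A_i\le CW_i$, and $A_iA_j\le CW_iW_j$ for $i\ne j$. Lemma 6 and (4.16) give $E\operatorname{tr}PW_i\le CM$. Splitting according to whether $\max(k_i,k_j)\le J$ gives $E\operatorname{tr}PW_iW_j\le o(M)+CMJ^{-3/4}$. The first two relations in (4.14) follow.

For the third, let $\Pi_i$ be the coordinate projection onto
$$S_i=\{k:k_i\le J,\ a(k')\le JR\},$$
and put $A_i^J=\Pi_iA_i\Pi_i$. The Cauchy–Schwarz inequality, Lemma 6 and (4.16) yield
$$E\|P(A_i-A_i^J)P\|_1\le C(E\operatorname{tr}PW_i)^{1/2}\{E\operatorname{tr}PW_i(I-\Pi_i)\}^{1/2}\le CMJ^{-1/8}.\tag{4.17}$$
For fixed $J$, the set $S=\bigcup_iS_i$ has $O(M)=o(N)$ elements. With $Q=\operatorname{diag}(q_k)$, Lemma 7 therefore gives
$$E\operatorname{tr}PA_i^JPA_j^J=\operatorname{tr}QA_i^JQA_j^J+o(M).$$
For $i\ne j$, only diagonal entries with $k_i,k_j\le J$ contribute to the last trace, so it is $o(M)$. For equal indices,
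$$\operatorname{tr}(QA_i^J)^2=M\sum_{j,l\le J}h_{jl,n}^2\int_{[0,J]}\frac{\mu_i(du)}{(1+a_{j,n}^2u^2)(1+a_{l,n}^2u^2)}.$$
Divide by $M$, let $N\to\infty$ and then let $J\to\infty$. The limit is $\int\psi_{\theta_i^{(0)}}d\mu=2g_i$, and (4.17) removes the truncation. □

**PROOF OF THEOREM 1.** Condition on a sequence of designs satisfying (4.14). Put $\eta_i=\log(\theta_i/\theta_i^{(0)})$, and let $\eta$ range over a compact box containing the image of $\Theta$. Let $\Sigma(\eta)$ be the matrix of $K_\theta$ at the $N$ sites, and put
$$\Gamma(\eta)=\Sigma(0)^{-1/2}\Sigma(\eta)\Sigma(0)^{-1/2},\qquad z=\{\tau_0\Sigma(0)\}^{-1/2}(X(x_m))_{m\le N}.$$
The vector $z$ is standard normal.

We use the usual comparison of covariances through spectral densities [Stein (1999)]. Let $f_0$ be the spectral density of $K$. For a bounded even function $u$ on $\mathbb R^d$, define
$$T(u)=\Sigma(0)^{-1/2}\Big[\int u(\omega)f_0(\omega)\cos\langle\omega,x_l-x_m\rangle\,d\omega\Big]_{l,m\le N}\Sigma(0)^{-1/2}.$$
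The map $T$ is linear and order preserving, and $T(1)=I$. If $|u|\le u'$, then $\|T(u)\|_1\le\operatorname{tr}T(u')$. Put
$$\beta_i=\frac{2(\theta_i^{(0)})^2}{(\theta_i^{(0)})^2+\omega_i^2},\qquad u_i=\frac{(\theta_i^{(0)})^2-\theta_i^2}{\theta_i^2+\omega_i^2}.$$
Then $\Gamma(\eta)=T(\prod_i(1+u_i))$, and $u_i=-\eta_i\bar u_i$ with $c\beta_i\le\bar u_i\le C\beta_i$.

Let $\Phi$ have rows $\phi(x_m)^T$, and put $O=\Sigma(0)^{-1/2}\Phi$, so that $O^TO=P$. By Lemma 1(ii),
$$B_i:=T(\beta_i)=-\partial_i\Gamma(0)=OA_iO^T,\qquad T(\beta_i\beta_j)=OA_iA_jO^T\quad(i\ne j).$$
Thus $\operatorname{tr}B_i=O(M)$ and $\operatorname{tr}B_iB_j/M\to2g_i\delta_{ij}$.

The function $\prod_i(1+u_i)-1$ and each of its $\eta$-derivatives are bounded in absolute value by $C\sum_i\beta_i$. Hence $\Gamma-I$ and its derivatives have bounded operator norm and trace norm $O(M)$, uniformly in $\eta$. Since $cI\le\Gamma\le CI$, the same is true of $D=\Gamma^{-1}-I$.

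By the second relation in (4.14), $\Gamma-I+\sum_i\eta_iT(\bar u_i)$ has squared Hilbert–Schmidt norm $o(M)$. By positivity, $\operatorname{tr}T(\bar u_i)T(\bar u_j)$ lies between $c\operatorname{tr}B_iB_j$ and $C\operatorname{tr}B_iB_j$. Therefore, uniformly in $\eta$,
$$\bar l(\eta):=\operatorname{tr}D+\log\det\Gamma\ge c\|\Gamma-I\|_2^2\ge cM|\eta|^2-o(M).\tag{4.18}$$

For fixed $\eta$ the likelihood is maximized at $\tau/\tau_0=(|z|^2+z^TDz)/N$. It follows that $\hat\eta$ minimizes
$$l(\eta)=N\log(1+z^TDz/|z|^2)+\log\det\Gamma,\qquad l(0)=0.$$
The variable $z^TDz-\operatorname{tr}D$ and each of its derivatives have $p$th absolute moment $O(M^{p/2})$ for every $p$. By the Sobolev inequality with $p>d$, so do their suprema over the box. Since $M\ge N^c$, the Borel–Cantelli lemma shows that these suprema are $o(M)$ a.s. Similarly $|z|^2/N\to1$ a.s. As $M=o(N)$, we obtain
$$\sup_\eta|\partial^\alpha(l-\bar l)|=o(M)\quad\text{a.s.},\qquad|\alpha|\le2.\tag{4.19}$$
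Now $l(\hat\eta)\le0$, (4.18) and (4.19) imply $\hat\eta\to0$ a.s. Finally, $\hat\tau/\tau_0=\{|z|^2+O(M)\}/N\to1$ a.s. □

**PROOF OF THEOREM 2.** We continue to condition on the designs. The unconditional statements then follow by dominated convergence. Put
$$\xi_0=\frac{|z|^2-N}{\sqrt N},\qquad\xi_i=\frac{z^TB_iz-\operatorname{tr}B_i}{\sqrt M}.$$
By (4.14) and $M=o(N)$, the covariance matrix of $\xi$ tends to $\operatorname{diag}\{2,4g_1,\dots,4g_d\}$. Every linear combination of its entries is a centered quadratic form whose matrix has operator norm tending to zero. By Lyapunov's theorem, $\xi$ is asymptotically normal.

Direct differentiation gives
$$\partial_il(0)=Nz^TB_iz/|z|^2-\operatorname{tr}B_i=\sqrt M\xi_i+O_p(M/\sqrt N)=\sqrt M\{\xi_i+o_p(1)\}.$$
The Hessian of $\bar l$ at 0 is $(\operatorname{tr}B_iB_j)$, and its third derivatives are $O(M)$. By (4.19) and Theorem 1, the Hessian of $l/M$ converges to $\operatorname{diag}\{2g_i\}$ uniformly on the segment from 0 to $\hat\eta$. Since $\hat\eta$ is eventually an interior minimizer,
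$$\sqrt M\hat\eta_i=-\frac{\xi_i}{2g_i}+o_p(1).$$
Also $z^TD(\hat\eta)z=O_p(M|\hat\eta|)=o_p(\sqrt N)$, so $\sqrt N(\hat\tau/\tau_0-1)=\xi_0+o_p(1)$. This proves (3.1), and (3.2) follows from $\sigma^2=\tau/\prod2\theta_i$.

Under the local alternative $\log(\tau/\tau_0)=h_0/\sqrt N$, $\eta_i=h_i/\sqrt M$, the covariance matrix of $z$ is $I+\Delta$, where
$$\Big\|\Delta-\frac{h_0I}{\sqrt N}+\sum_i\frac{h_iB_i}{\sqrt M}\Big\|_2\to0.$$
The matrix $\Delta$ has bounded Hilbert–Schmidt norm and vanishing operator norm. The log-likelihood ratio is therefore
$$\tfrac12(z^T\Delta z-\operatorname{tr}\Delta)-\tfrac14\operatorname{tr}\Delta^2+o_p(1)=\tfrac12\Big(h_0\xi_0-\sum_ih_i\xi_i\Big)-\tfrac12\Big(\frac{h_0^2}2+\sum_ig_ih_i^2\Big)+o_p(1).$$
This is the asserted local asymptotic normality. □

**PROOF OF THE COROLLARY.** Sufficiency in (i) is the case $\gamma=\infty$ of Theorem 2. If $\gamma_N\not\to\infty$, pass to a subsequence with $\gamma<\infty$. For $\gamma>0$, we have $g(\vartheta)<\psi_\vartheta(0)/2=(1+\vartheta)/2$, so the limiting variances exceed those in (1.2). For $\gamma=0$, we have $n^{d-1}/M\ge\mu_i[0,u]\to2u$ for every $u$. Thus $M=o(n^{d-1})$, and the left side of (1.2) is not tight.

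In (ii), $\gamma=0$ and $s_N<\log n$. Hence $V_p(s_N)=s_N^{p-1}/(p-1)!$ and $M\sim(d-1)N/\log N$. □

## 5. Extensions to unequally spaced lattices.

Above the threshold, equal spacing is not needed. Consider a sequence of lattices $U_1\times\cdots\times U_d$, indexed by $n$, where $U_i$ has $n_i\asymp n$ points and becomes dense in $[0,1]$. Put $M_i=\prod_{l\ne i}n_l$.

**THEOREM 3.** *Suppose that one of the following holds.*

(a) *All $N=\prod_in_i$ sites are observed.*

(b) *The gaps in each $U_i$ lie between $c/n$ and $C/n$, and $N$ sites are drawn uniformly without replacement, where $N/(n\log n)^{d-1}\to\infty$.*

*Then $(\hat\theta,\hat\sigma^2)$ is strongly consistent, and (3.1) holds with $M_i$ in place of $M$ in the $i$th entry and with $g_i=(1+\theta_i^{(0)})/2$.*

Case (a) contains Theorems 1–4 of Ying (1993). It dispenses with his mesh condition (3.3) for $d=2$ and with his assumption of equal spacing for $d\ge3$.

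PROOF. Define $P$ and $A_i$ as before, from the eigenvectors on the $U_i$, and take $M=n^{d-1}$. The proofs of Theorems 1 and 2 use the design only through Lemma 8. They are unaffected if $Mg_i$ is replaced by $M_ig_i\asymp M$. Formula (4.2) holds for arbitrary gaps, and it gives (4.14) in this form when $P=I$. This proves (a).

For (b), by the first part of the proof of Lemma 8, it remains to verify the bound (4.15) on $E\operatorname{tr}P_m^\perp A_i$. Let $\Xi$ be the conditional covariance matrix under $K$ of the whole lattice, given the first $m$ sites. Then
$$\operatorname{tr}P_m^\perp A_i=\operatorname{tr}\big\{\Xi\,(\mathcal E_1\otimes\cdots\otimes\theta_i\partial_{\theta_i}\mathcal E_i\otimes\cdots\otimes\mathcal E_d)\big\},$$
where $\mathcal E_l$ is the form (4.1) for $U_l$. Identify $U_l$ with $G_{n_l}$ in increasing order. Term by term, $\mathcal E_l$ is comparable with the form for $G_{n_l}$. By monotonicity of Schur complements, $\Xi$ is therefore at most a constant times its counterpart on $\prod_lG_{n_l}$.

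Differentiating (4.1) gives
$$\theta_i\partial_{\theta_i}\mathcal E_i(u)\le C\Big(n_i^{-1}\sum_lu_l^2+u_1^2+u_{n_i}^2\Big).$$
At the vector $e_j/a_{j,n_i}$ of the equally spaced lattice, the right side is $O(j^{-2})$. This diagonal bound is the only property of $H$ used in (4.15), apart from positivity. Lemmas 3 and 4 do not require equal $n_l$, and the left side of (4.3) with $p=d$ is still $O(r(\log r)^{d-1})$. Hence (4.15) holds. □

## REFERENCES

AZUMA, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19** 357–367.

CASTRUCCIO, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

CHEN, Y., EPPERLY, E. N., TROPP, J. A. and WEBBER, R. J. (2025). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.* **78** 995–1041.

CHEONG, S. (2016). Parameter estimation for the spatial Ornstein–Uhlenbeck process with missing observations. Ph.D. dissertation, Univ. Wisconsin–Milwaukee.

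EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

KAC, M., MURDOCK, W. L. and SZEGŐ, G. (1953). On the eigenvalues of certain Hermitian forms. *J. Rational Mech. Anal.* **2** 767–800.

LIU et al. (2026). Infill asymptotics for closed-form alternatives to maximum likelihood estimators of covariance parameters in the Ornstein–Uhlenbeck fields.

LOH, W.-L. (2005). Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields. *Ann. Statist.* **33** 2344–2394.

LOH, W.-L. and LAM, T.-K. (2000). Estimating structured correlation matrices in smooth Gaussian random field models. *Ann. Statist.* **28** 880–904.

MARCHENKO, V. A. and PASTUR, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

MISIAKIEWICZ, T. and SAEED, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

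QAQISH, A., BANERJEE, S. and LI, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

SACKS, J., SCHILLER, S. B. and WELCH, W. J. (1989). Designs for computer experiments. *Technometrics* **31** 41–47.

SACKS, J., WELCH, W. J., MITCHELL, T. J. and WYNN, H. P. (1989). Design and analysis of computer experiments. *Statist. Sci.* **4** 409–435.

SIMAS, A. B. and WALLIN, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

SOLLICH, P. (1999). Learning curves for Gaussian processes. *Adv. Neural Inf. Process. Syst.* **11** 344–350.

STEIN, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging.* Springer, New York.

VAN DER VAART, A. (1996). Maximum likelihood estimation under a spatial sampling scheme. *Ann. Statist.* **24** 2049–2057.

VAN DER VAART, A. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

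YING, Z. (1991). Asymptotic properties of a maximum likelihood estimator with data from a Gaussian process. *J. Multivariate Anal.* **36** 280–296.

YING, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* **21** 1567–1590.
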